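# A short proof of the sequential formula for the subdifferential of multi-composed convex functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir, Dali and Moustaid described the subdifferential of a multi-composed convex function on a Banach space by nets of exact subgradients at nearby points. We give a short proof of their theorem under the same convexity, closedness, monotonicity and domain hypotheses. It consists essentially of one application of Ekeland's principle in a suitable equivalent norm. An application to optimality conditions is included.

*2020 Mathematics Subject Classification.* 90C46, 90C25, 49J52.

*Key words and phrases.* Sequential subdifferential, multi-composed function, Ekeland's variational principle, equivalent norm.

## 1. Introduction

Optimization problems whose objective is a chain of several convex mappings were studied by Wanka and Wilfer [16], and they serve as models in location theory [17]. Exact multiplier rules for them depend on a qualification condition. When no such condition is available, one can still work with limits of subgradients taken at nearby points. For sums and single compositions this was done by Thibault [14, 15] and Penot [13]; see also [3, 7, 9]. Laghdir, Dali and Moustaid [10, Theorem 4.6] obtained the corresponding formula in Banach spaces for
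$$f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_p ,$$
and later treated vector mappings [5].

The proof in [10] passes through approximate subgradients. It starts from the $\varepsilon$-subdifferential sum formula of Hiriart-Urruty and Phelps [8], in the form given by Fitzpatrick and Simons [7]. A refinement of the Brøndsted–Rockafellar theorem [4] then converts the approximate subgradients into exact ones. This is applied to $p+4$ auxiliary functions on a product space, whose subdifferentials are found by conjugation. The same two stages, approximate and then exact, occur in [3, 12, 15]. Another known approach to limiting sum rules adds a penalty $k\,d(\cdot,M)$, for a suitable subspace $M$, to the function being minimized (see [2, 11]). The penalty contributes a multiplier whose norm may be as large as $k$, and the product of this norm with the distance needs an estimate of its own.

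Our purpose is to prove the theorem of [10] in a single stage. We put the penalty into the norm and leave the function alone. For a finite-dimensional subspace $M$ and large $k$, a minimizer over $M$ is an approximate minimizer over the whole unit ball of the norm
$$|v|_k=\|v\|+k\,d(v,M).$$
Ekeland's principle in this norm gives a point and an exact subgradient, small in $|\cdot|_k$ and in its dual norm respectively. Every required limit can be read off from these two bounds. No $\varepsilon$-subdifferential, conjugate function or earlier limiting rule is used. The only results quoted are Ekeland's principle and the Hahn–Banach separation theorem.

Several ingredients are borrowed. Obtaining a subgradient from Ekeland's principle is the usual way to prove the Brøndsted–Rockafellar theorem (see [1]). Reduction to finite-dimensional subspaces, with the accompanying compactness argument, is standard in fuzzy calculus [2, 11]. The replacement of compositions by epigraph constraints comes from [10, 16]. Our contribution is the use of the norm $|\cdot|_k$, which we have not met in this context, and the resulting shorter proof.

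Section 2 fixes the notation and states the two tools. Section 3 contains the renorming argument. The formula is proved in Section 4, and Section 5 applies it to a problem with geometric and cone constraints.

## 2. Notation and preliminary results

All spaces are real. Let $W$ be a Banach space with dual $W^*$, and let $F:W\to\mathbb R\cup\{+\infty\}$ be proper, that is, $\operatorname{dom}F:=\{F<+\infty\}\ne\emptyset$. For $w\in\operatorname{dom}F$ we put
$$\partial F(w):=\{w^*\in W^*: F(v)\ge F(w)+\langle w^*,v-w\rangle\ \ \forall v\in W\},$$
and $\partial F(w):=\emptyset$ otherwise. The indicator function of a set $C$ is $\delta_C$, and $N_C:=\partial\delta_C$. Weak-star convergence is written $\xrightarrow{w^*}$. A plain arrow between vectors means norm convergence.

Given $\bar w\in\operatorname{dom}F$ and $w^*\in\partial F(w)$, we call
$$F(w)-F(\bar w)-\langle w^*,w-\bar w\rangle$$
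the *gap* of $(w,w^*)$ at $\bar w$. It is never positive.

**Remark 2.1.** Let $F(w)=\sum_r F_r(w_r)$ on a finite product of Banach spaces, with each $F_r$ proper. Varying one coordinate at a time shows that $\partial F(w)=\prod_r\partial F_r(w_r)$. The gap for $F$ is the sum of the gaps for the $F_r$. As these are all nonpositive, it tends to $0$ along a net if and only if each of them does.

Let $K$ be a convex cone in a Banach space $Y$. Cones always contain $0$. We write $y\leqq_K y'$ for $y'-y\in K$, and $K^*:=\{y^*:\langle y^*,k\rangle\ge0\ \forall k\in K\}$. For $k_0\in K$, testing with the points $0$ and $2k_0$ gives
$$y^*\in N_K(k_0)\iff -y^*\in K^*\ \text{ and }\ \langle y^*,k_0\rangle=0. \tag{2.1}$$

Adjoin to $Y$ a greatest element $+\infty_Y$. For a mapping $h:E\to Y\cup\{+\infty_Y\}$ on a Banach space $E$, put
$$\operatorname{dom}h:=h^{-1}(Y),\qquad \operatorname{epi}h:=\{(a,h(a)+k):a\in\operatorname{dom}h,\ k\in K\}.$$
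The mapping is *proper*, *$K$-convex* or *$K$-epi closed* when $\operatorname{epi}h$ is nonempty, convex or closed, respectively. Given a convex cone $Q\subseteq E$, it is *$(Q,K)$-nondecreasing on its domain* if $h(a)\leqq_K h(a')$ whenever $a,a'\in\operatorname{dom}h$ and $a\leqq_Q a'$. For scalar functions we take $K=\mathbb R_+$ and say *$Q$-nondecreasing*. A composition is infinite wherever its inner mapping is. In particular, $y^*\circ h=+\infty$ outside $\operatorname{dom}h$ for every $y^*\in K^*$, including $y^*=0$.

**Theorem 2.2** (Ekeland [6]). *Let $(S,d)$ be a complete metric space, $\theta:S\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous function and $\varepsilon>0$. If $\theta(s_0)$ is finite and $\theta(s_0)\le\inf_S\theta+\varepsilon^2$, then there is $s\in S$ with $d(s,s_0)\le\varepsilon$ and $\theta(s)\le\theta(s_0)$ which minimizes $\theta+\varepsilon\,d(\cdot,s)$ over $S$.*

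The second tool is a familiar form of the Hahn–Banach theorem.

**Lemma 2.3.** *Let $F$ be a proper convex function on a normed space $(W,|\cdot|)$ and let $\varepsilon>0$. If $w$ minimizes $F+\varepsilon|\cdot-w|$ over $W$, then some $w^*\in\partial F(w)$ satisfies $|\langle w^*,v\rangle|\le\varepsilon|v|$ for all $v\in W$.*

*Proof.* The open convex set $\{(v,t):t<F(w)-\varepsilon|v-w|\}$ does not meet $\operatorname{epi}F$, so a closed hyperplane separates the two sets. This hyperplane is not vertical, since the first set projects onto $W$. It is therefore the graph of a continuous affine function $\alpha$ with $F(w)-\varepsilon|\cdot-w|\le\alpha\le F$. Then $\alpha(w)=F(w)$, and the linear part of $\alpha$ is the required $w^*$. $\square$

## 3. Sequential conditions for a minimum over a linear subspace

Throughout this section $(W,\|\cdot\|)$ is a Banach space and $F:W\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The next lemma is the only step of the paper that involves an estimate.

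**Lemma 3.1.** *Suppose that $F(0)=0$ and that $F\ge0$ on a finite-dimensional subspace $M$. For every $\varepsilon\in(0,1)$ there exist $w\in W$ and $w^*\in\partial F(w)$ such that*
$$\|w\|\le\varepsilon,\qquad |F(w)|\le\varepsilon^2,\qquad|\langle w^*,w\rangle|\le\varepsilon^2,\qquad |\langle w^*,m\rangle|\le\varepsilon\|m\|\quad\forall m\in M.$$

*Proof.* For $k\ge1$ let $|v|_k:=\|v\|+k\,d(v,M)$, where $d(v,M):=\inf_{m\in M}\|v-m\|$. This is a norm. It satisfies $\|\cdot\|\le|\cdot|_k\le(1+k)\|\cdot\|$ and agrees with $\|\cdot\|$ on $M$. Let $B_k$ be its closed unit ball.

For some $k$ we have $F\ge-\varepsilon^2$ on $B_k$. Otherwise there would be points $v_k$ with $\|v_k\|\le1$, $d(v_k,M)\le1/k$ and $F(v_k)<-\varepsilon^2$. Since $M$ is finite-dimensional, a subsequence would converge to some $m\in M$, and lower semicontinuity would give $F(m)\le-\varepsilon^2<0$.

Fix such a $k$ and apply Theorem 2.2 to $F$ on $(B_k,|\cdot|_k)$ with $s_0=0$. We get a point $w$ with
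$$|w|_k\le\varepsilon,\qquad-\varepsilon^2\le F(w)\le0,$$
which minimizes $F+\varepsilon|\cdot-w|_k$ over $B_k$. As $\varepsilon<1$, this point is interior to $B_k$, so by convexity it is a minimizer over $W$. Lemma 2.3 provides $w^*\in\partial F(w)$ with $|\langle w^*,v\rangle|\le\varepsilon|v|_k$ for all $v$. It remains to take $v=w$ and $v=m\in M$. $\square$

**Theorem 3.2.** *Let $L$ be a linear subspace of $W$ and $\bar w\in L\cap\operatorname{dom}F$. The following assertions are equivalent.*

(a) *The point $\bar w$ minimizes $F$ over $L$.*

(b) *There is a net $(w_j,w_j^*)_{j\in J}$ with $w_j^*\in\partial F(w_j)$ such that*
$$w_j\to\bar w,\qquad F(w_j)-F(\bar w)-\langle w_j^*,w_j-\bar w\rangle\to0,\qquad\langle w_j^*,l\rangle\to0\quad\forall l\in L.$$

*Proof.* (a)$\Rightarrow$(b). Let $J$ be the set of pairs $j=(M,\varepsilon)$, where $M$ is a finite-dimensional subspace of $L$ and $0<\varepsilon<1$. Direct $J$ by increasing $M$ and decreasing $\varepsilon$. For each $j$, apply Lemma 3.1 to $F(\bar w+\cdot)-F(\bar w)$, and put $w_j:=\bar w+w$ and $w_j^*:=w^*$. Then $\|w_j-\bar w\|\le\varepsilon$, the gap is at most $2\varepsilon^2$ in absolute value, and $|\langle w_j^*,l\rangle|\le\varepsilon\|l\|$ as soon as $M$ contains $l$.

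(b)$\Rightarrow$(a). For $l\in L$, the subgradient inequality at $w_j$ reads
$$F(l)\ge F(\bar w)+\big[F(w_j)-F(\bar w)-\langle w_j^*,w_j-\bar w\rangle\big]+\langle w_j^*,l-\bar w\rangle .$$
The last two terms tend to $0$. $\square$

## 4. The sequential subdifferential formula for multi-composed functions

Let $X,Y_0,\dots,Y_p$ ($p\ge2$) be Banach spaces, and let $K_i\subseteq Y_i$ be convex cones. We consider
$$P:=f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_p .$$
To treat all the vector mappings at once, we write
$$h_0:=\psi,\qquad E_0=E_p:=X,\qquad E_i:=Y_{i+1}\quad(1\le i\le p-1).$$
The hypotheses are those of [10, Section 4]:

- **(H1)** $f$, $\varphi$ and $g$ are proper, convex and lower semicontinuous functions on $X$, $Y_0$ and $Y_1$, respectively.
- **(H2)** $h_i:E_i\to Y_i\cup\{+\infty_{Y_i}\}$ is proper, $K_i$-convex and $K_i$-epi closed for $0\le i\le p$.
- **(H3)** On their domains, $\varphi$ is $K_0$-nondecreasing, $g$ is $K_1$-nondecreasing, and $h_i$ is $(K_{i+1},K_i)$-nondecreasing for $1\le i\le p-1$.
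- **(H4)** $\psi(\operatorname{dom}\psi)\subseteq\operatorname{dom}\varphi$, $h_1(\operatorname{dom}h_1)\subseteq\operatorname{dom}g$, and $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}h_{i-1}$ for $2\le i\le p$.

For $\bar x\in\operatorname{dom}P$ we set $\bar y_0:=\psi(\bar x)$, $\bar y_p:=h_p(\bar x)$ and $\bar y_i:=h_i(\bar y_{i+1})$ for $i=p-1,\dots,1$. We also set $\bar a_0=\bar a_p:=\bar x$ and $\bar a_i:=\bar y_{i+1}$ for $1\le i\le p-1$. Thus $\bar y_i=h_i(\bar a_i)$ for every $i$.

We first record what a normal to an epigraph is. This corresponds to [10, Lemma 4.5], and it can be checked directly from the definition.

**Lemma 4.1.** *Let $h:E\to Y\cup\{+\infty_Y\}$ be $K$-convex and $(a,b)\in\operatorname{epi}h$. Then $(a^*,b^*)\in N_{\operatorname{epi}h}(a,b)$ if and only if*
$$-b^*\in K^*,\qquad\langle b^*,b-h(a)\rangle=0,\qquad a^*\in\partial(-b^*\circ h)(a).$$

*Proof.* Put $k_0:=b-h(a)\in K$. Normality means that
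$$\big[\langle a^*,a'-a\rangle+\langle b^*,h(a')-h(a)\rangle\big]+\langle b^*,k-k_0\rangle\le0\qquad\forall a'\in\operatorname{dom}h,\ \forall k\in K.$$
The first summand vanishes at $a'=a$ and the second at $k=k_0$. So the inequality holds if and only if each summand is always nonpositive. By (2.1), this gives the first two conditions for the second summand. For the first summand it is the third condition. $\square$

We can now prove the theorem of Laghdir, Dali and Moustaid.

**Theorem 4.2.** *Assume* (H1)–(H4), *and let $\bar x\in\operatorname{dom}P$ and $x^*\in X^*$. Then $x^*\in\partial P(\bar x)$ if and only if there exist nets, indexed by one directed set $J$,*
$$x_j\in\operatorname{dom}f,\quad y_j\in\operatorname{dom}\varphi,\quad u_j\in\operatorname{dom}g,\quad(a_{i,j},b_{i,j})\in\operatorname{epi}h_i,$$
$$x_j^*\in X^*,\quad y_j^*\in Y_0^*,\quad u_j^*\in Y_1^*,\quad(a_{i,j}^*,b_{i,j}^*)\in E_i^*\times Y_i^*\qquad(0\le i\le p),$$
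*such that, for $0\le i\le p$,*
$$\begin{cases}x_j^*\in\partial f(x_j),\quad y_j^*\in\partial\varphi(y_j),\quad u_j^*\in\partial g(u_j),\\ -b_{i,j}^*\in K_i^*,\quad\langle b_{i,j}^*,b_{i,j}-h_i(a_{i,j})\rangle=0,\quad a_{i,j}^*\in\partial(-b_{i,j}^*\circ h_i)(a_{i,j}),\end{cases}\tag{4.1}$$

$$x_j\to\bar x,\quad y_j\to\bar y_0,\quad u_j\to\bar y_1,\quad a_{i,j}\to\bar a_i,\quad b_{i,j}\to\bar y_i,\tag{4.2}$$

$$\begin{cases}f(x_j)-f(\bar x)-\langle x_j^*,x_j-\bar x\rangle\to0,\\ \varphi(y_j)-\varphi(\bar y_0)-\langle y_j^*,y_j-\bar y_0\rangle\to0,\\ g(u_j)-g(\bar y_1)-\langle u_j^*,u_j-\bar y_1\rangle\to0,\\ -\langle a_{i,j}^*,a_{i,j}-\bar a_i\rangle-\langle b_{i,j}^*,b_{i,j}-\bar y_i\rangle\to0,\end{cases}\tag{4.3}$$
*and*
$$\begin{cases}x_j^*+a_{0,j}^*+a_{p,j}^*\xrightarrow{w^*}x^*,\qquad y_j^*+b_{0,j}^*\xrightarrow{w^*}0,\\ u_j^*+b_{1,j}^*\xrightarrow{w^*}0,\qquad a_{i-1,j}^*+b_{i,j}^*\xrightarrow{w^*}0\quad(2\le i\le p).\end{cases}\tag{4.4}$$

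*Proof.* Replacing $f$ by $f-x^*$ and $x_j^*$ by $x_j^*-x^*$ does not affect (4.1)–(4.3), so we may assume $x^*=0$. On the Banach space $W:=X\times Y_0\times Y_1\times\prod_{i=0}^p(E_i\times Y_i)$ define
$$F\big(x,y,u,(a_i,b_i)_i\big):=f(x)+\varphi(y)+g(u)+\sum_{i=0}^p\delta_{\operatorname{epi}h_i}(a_i,b_i).$$
By (H1) and (H2), $F$ is proper, convex and lower semicontinuous. Let $L$ be the subspace given by
$$y=b_0,\qquad u=b_1,\qquad a_0=a_p=x,\qquad a_i=b_{i+1}\quad(1\le i\le p-1).$$
Its points are freely parametrized by $(x,b_0,\dots,b_p)$. Let $\bar w\in L$ have the parameters $(\bar x,\bar y_0,\dots,\bar y_p)$.

We claim that $\bar x$ minimizes $P$ if and only if $\bar w$ minimizes $F$ over $L$. For $x\in\operatorname{dom}\psi\cap\operatorname{dom}h_p$ put $c_0:=\psi(x)$, $c_p:=h_p(x)$ and $c_i:=h_i(c_{i+1})$ for $i=p-1,\dots,1$. By (H4), $c_0\in\operatorname{dom}\varphi$, $c_1\in\operatorname{dom}g$ and $c_{i+1}\in\operatorname{dom}h_i$ for $1\le i\le p-1$. At the point of $L$ with parameters $(x,c_0,\dots,c_p)$, the value of $F$ is $P(x)$. Hence every finite value of $P$ is taken by $F$ on $L$, and $F(\bar w)=P(\bar x)$.

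On the other hand, let $l\in L\cap\operatorname{dom}F$ have the parameters $(x,b_0,\dots,b_p)$. Then $x\in\operatorname{dom}\psi\cap\operatorname{dom}h_p$, $c_0\leqq_{K_0}b_0$ and $c_p\leqq_{K_p}b_p$. Downward induction using (H3) gives
$$c_i=h_i(c_{i+1})\leqq_{K_i}h_i(b_{i+1})\leqq_{K_i}b_i\qquad(i=p-1,\dots,1).$$
Therefore $P(x)=f(x)+\varphi(c_0)+g(c_1)\le f(x)+\varphi(b_0)+g(b_1)=F(l)$, and the claim follows.

So $0\in\partial P(\bar x)$ is equivalent to assertion (b) of Theorem 3.2, which we now write in coordinates. By Remark 2.1 and Lemma 4.1, the inclusion $w_j^*\in\partial F(w_j)$ says that the points lie in the stated domains and epigraphs and that (4.1) holds. The convergence $w_j\to\bar w$ is (4.2). By Remark 2.1, the convergence of the gap is (4.3). Finally, for $l\in L$ with parameters $(x,b_0,\dots,b_p)$,
$$\begin{aligned}\langle w_j^*,l\rangle={}&\langle x_j^*+a_{0,j}^*+a_{p,j}^*,x\rangle+\langle y_j^*+b_{0,j}^*,b_0\rangle\\&+\langle u_j^*+b_{1,j}^*,b_1\rangle+\sum_{i=2}^p\langle a_{i-1,j}^*+b_{i,j}^*,b_i\rangle .\end{aligned}\tag{4.5}$$
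This tends to $0$ for all $l\in L$ exactly when (4.4) holds. $\square$

**Remark 4.3.** Theorem 4.2 is [10, Theorem 4.6] with the nets renamed. Our $y_j$ and $u_j$ are called $y_{0,j}$ and $u_{1,j}$ there. Our pair $(a_{i,j},b_{i,j})$ is $(z_j,z_{0,j})$ for $i=0$, $(v^i_{i+1,j},v^i_{i,j})$ for $1\le i\le p-1$, and $(v^p_j,v^p_{p,j})$ for $i=p$. The starred nets correspond in the same way. The domain condition imposed there on $\bar x$ is $\bar x\in\operatorname{dom}P$.

**Remark 4.4.** If $X,Y_0,\dots,Y_p$ are reflexive, the nets may be taken to be sequences, with norm convergence in (4.4). This is stated without proof in [10, Remark 4.8]. Indeed, when $W$ is reflexive, Lemma 3.1 holds for every closed subspace $M$. In its proof, the bounded sequence $(v_k)$ has a weakly convergent subsequence. The limit lies in $M$ and satisfies $F\le-\varepsilon^2$, because the convex functions $d(\cdot,M)$ and $F$ are weakly lower semicontinuous. Taking $M=L$ and $\varepsilon=1/n$ ($n\ge2$) gives $|\langle w_n^*,l\rangle|\le\|l\|/n$ on $L$. Since $l$ is a bounded linear function of its parameters, (4.5) yields the norm convergence.

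## 5. Application to sequential optimality conditions

Let $C\subseteq X$ be nonempty, closed and convex, and suppose that $K_0$ is closed. Consider the problem
$$(P_{\mathcal M})\qquad\inf\{(g\circ h_1\circ\cdots\circ h_p)(x):x\in C,\ \psi(x)\in-K_0\}.$$
The conditions below were obtained in [10, Theorem 5.1] under the further assumption $\psi(\operatorname{dom}\psi)\subseteq-K_0$. That assumption makes the cone constraint hold on all of $\operatorname{dom}\psi$, and it is not needed.

**Theorem 5.1.** *Let $f:=\delta_C$ and $\varphi:=\delta_{-K_0}$. Assume* (H1)–(H4), *except for the inclusion $\psi(\operatorname{dom}\psi)\subseteq\operatorname{dom}\varphi$. A feasible point $\bar x$ with finite objective value solves $(P_{\mathcal M})$ if and only if there are nets as in Theorem 4.2 satisfying* (4.1)–(4.4) *with $x^*=0$. Here the conditions on $f$ and $\varphi$ in* (4.1) *and* (4.3) *take the form*
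$$\begin{cases}x_j\in C,\quad x_j^*\in N_C(x_j),\quad\langle x_j^*,x_j-\bar x\rangle\to0,\\ y_j\in-K_0,\quad y_j^*\in K_0^*,\quad\langle y_j^*,y_j\rangle=0,\quad\langle y_j^*,\bar y_0\rangle\to0.\end{cases}$$

*Proof.* The point $\bar x$ is a solution exactly when $0\in\partial P(\bar x)$. In the proof of Theorem 4.2, the omitted inclusion served only to deduce $\varphi(c_0)\le\varphi(b_0)$ from $c_0\leqq_{K_0}b_0$ and $b_0\in\operatorname{dom}\varphi$. For $\varphi=\delta_{-K_0}$ this is automatic, because $c_0\in b_0-K_0\subseteq-K_0$. That proof therefore applies, and (2.1), used for the cone $-K_0$, gives the displayed form of the conditions. $\square$
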